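# Limits of arrival cost design in distributed moving horizon estimation: An exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much can be gained by redesigning the arrival costs in the non-iterative distributed moving horizon estimator of Li and Yin. We consider unconstrained, locally detectable linear systems with fixed stage weights, and we allow every causal arrival cost, including costs that know the true state. As the window length $N$ grows, the least achievable root-mean-square error over the window converges to that of stationary distributed full-information estimation. If the latter's current estimate has an exponentially growing impulse response, every arrival cost leaves an error exponential in $N$ at one end of the window. We construct a stable plant with three observable subsystems on which this happens for all fixed weights. For a damped oscillator with scalar weights, we find the exact coupling threshold between bounded and exponential error. Beyond the threshold, and under an explicit bound on the measurement weight, the optimal error is of exact order $N^{-3/2}e^{\chi N}$, where $\chi$ is a Poisson integral.

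**Keywords:** Distributed state estimation, moving horizon estimation, arrival cost, fundamental limitations

## 1 Introduction

Partition-based state estimation assigns one estimator to each subsystem of a large process. In distributed moving horizon estimation (DMHE), each estimator solves a least-squares problem over a window of $N$ samples, using trajectories received from the others. Iterative designs repeat this exchange within a sampling period [3, 4]. Non-iterative designs exchange once, so each estimator works with trajectories computed one sample earlier [1, 2].

Data older than the window enter through the arrival cost. In centralized unconstrained linear estimation, the Kalman arrival cost is exact for every $N$ [5], and turnpike arguments describe how the influence of a prior fades along the window [6]. For DMHE, Farina et al. [2] gave covariance updates with sufficient conditions for convergence. Li and Yin [1] derived a recursive arrival cost from a distributed full-information estimation (FIE) problem based on [7], and also gave sufficient conditions. They identify better arrival costs and longer windows as two routes to higher accuracy. To our knowledge, no lower bound covering all arrival costs has been available for such a scheme.

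Our starting point is that a non-iterative window evolves like a chain of $N$ coupled cells, on which the arrival cost acts as a boundary controller. Exponential amplification under localized control has been studied in extended physical systems [8, 9, 10]. In particular, the heuristic propagation argument of [8] contains the idea behind our Theorem 1(c). Summers and Ruths [11] proved exponential bounds on feedback costs for networks with many unstable modes and few actuators. Here the noise enters through a fixed number of channels, the controller may know it, and we seek matching upper bounds. The instability that we find is related to divergent waveform relaxation [12] and to absolute instability [13]. Our exponent is in the spirit of the Poisson integral constraints of [14].

In this paper, we bound the performance of all causal arrival costs in the scheme of [1], for unconstrained, locally detectable linear systems and stage weights that do not depend on $N$. We proceed in four steps: 1) we reduce arbitrary arrival costs to a linear problem; 2) we show that, for long windows, improving the current estimate beyond distributed FIE requires an exponentially large error in the oldest estimate (Theorem 1); 3) we construct a stable plant on which all weights and arrival costs give a window error of at least $1.2^{N/2-o(N)}$ (Theorem 2); 4) we find the exact threshold for a damped oscillator with scalar weights and, in an explicit parameter range, the optimal error up to constant factors (Theorem 3).

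## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_P^2=u^{*}Pu$. The variable $\zeta$ is the unit delay. For a formal series $K=\sum_{\tau\ge0}K[\tau]\zeta^\tau$, let $\|K\|_{2,t}^2=\sum_{\tau\le t}\|K[\tau]\|_F^2$ and $\|K\|_2=\|K\|_{2,\infty}$. The series with finite norm form the Hardy space $\mathcal H^2$. The letter $c$ denotes positive constants that depend only on the plant, the noise covariances and the stage weights.

### 2.2 System description

Consider $n$ interconnected subsystems with the aggregate model
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
where $A=[A_{il}]$ and $C=\mathrm{diag}\{C_{11},\dots,C_{nn}\}$. Let $A_{[:,i]}$ be the $i$th block column of $A$, let $A_d$ be the block-diagonal part of $A$, and let $A_r=A-A_d$.

The noises are $w_{k-1}=W\xi_k$ and $v_k=V\xi_k$, with $W=[\Sigma_w^{1/2},0]$, $V=[0,\Sigma_v^{1/2}]$ and $\Sigma_w,\Sigma_v\succ0$. The vectors $\xi_k$ are independent, with zero mean and identity covariance. They are independent of $x_0$, which is square integrable. The responses of $x$ and $y$ to $\xi$ are
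$$X=(I-\zeta A)^{-1}W,\qquad Y=CX+V.$$

**Assumption 1.** Each pair $(A_{ii},CA_{[:,i]})$ is detectable.

This holds whenever each pair $(A_{ii},C_{ii})$ is detectable.

### 2.3 Problem formulation

Fix positive definite weights $Q=\mathrm{diag}\{Q_i\}$ and $R=\mathrm{diag}\{R_i\}$. At each time $k>N$, estimator $i$ of [1] obtains $\hat x^i_{k-N|k},\dots,\hat x^i_{k|k}$ by minimizing
$$
\begin{aligned}
\mathcal V_k^i(\hat x^i_{k-N})&+\sum_{j=k-N}^{k-1}\Big\|\hat x^i_{j+1}-A_{ii}\hat x^i_j-\sum_{l\ne i}A_{il}\hat x^l_{j|k-1}\Big\|^2_{Q_i^{-1}}\\
&+\sum_{j=k-N}^{k-1}\Big\|y_{j+1}-CA_{[:,i]}\hat x^i_j-\sum_{l\ne i}CA_{[:,l]}\hat x^l_{j|k-1}\Big\|^2_{R^{-1}}.
\end{aligned}\tag{2}
$$
The penalty on $y_{k-N}$ in [1] involves only the variable $\hat x^i_{k-N}$, so we have absorbed it into the arrival cost $\mathcal V_k^i$.

A *design* consists of an initial window at time $N$, arbitrary random functions $\mathcal V_k^i$ with values in $\mathbb R\cup\{+\infty\}$, and minimizers of (2). We require only that the estimates at time $k$ be square integrable and independent of $\{\xi_j\}_{j>k}$. The arrival costs may therefore be nonlinear, adaptive and centralized, and they may use the true states and noises up to the present. Define
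$$\varepsilon_m=\limsup_{k\to\infty}\big(\mathbb E\|\hat x_{k-m|k}-x_{k-m}\|^2\big)^{1/2},\qquad \Gamma_N=\inf_{\text{designs}}\ \max_{0\le m\le N}\varepsilon_m .$$
Thus $\varepsilon_0$ is the error of the current estimate, and $\varepsilon_N$ is the error of the estimate on which the arrival cost acts. All our upper bounds use quadratic arrival costs computed from the measurements alone.

## 3 Distributed full-information estimation

In this section, we derive the equations that hold for every arrival cost and solve them on an infinite window.

### 3.1 Window equations

Put $u_k(m)=\hat x_{k-m|k}$ and $J=A^{\mathrm T}C^{\mathrm T}R^{-1}$. Split $JCA=G_d+G_r$, where $G_d$ is the block-diagonal part. Let
$$\omega_k(m)=u_k(m)-A_du_k(m+1)-A_ru_{k-1}(m).$$
Stationarity of (2) in all variables except the oldest gives $\omega_k(0)=0$ and, for $1\le m<N$,
$$Q^{-1}\omega_k(m)-A_d^{\mathrm T}Q^{-1}\omega_k(m-1)+G_du_k(m)+G_ru_{k-1}(m-1)=Jy_{k-m+1}. \tag{3}$$
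For generating series with input $Y$, these conditions become
$$
\begin{aligned}
Q^{-1}(I-\zeta A_r)U_0+T_+U_1&=0 &&(\text{row }0),\\
T_-U_{m-1}+T_\circ U_m+T_+U_{m+1}&=\zeta^{m-1}JY &&(\text{row }m\ge1),
\end{aligned}\tag{4}
$$
where
$$
\begin{aligned}
T_-&=-A_d^{\mathrm T}Q^{-1}(I-\zeta A_r)+\zeta G_r,\qquad T_+=-Q^{-1}A_d,\\
T_\circ&=Q^{-1}(I-\zeta A_r)+A_d^{\mathrm T}Q^{-1}A_d+G_d .
\end{aligned}
$$
A window of length $N$ imposes rows $0,\dots,N-1$. Let $\mathcal T(\zeta)$ be the block tridiagonal operator on $\ell^2$ formed by all the rows.

### 3.2 Stationary solution

**Lemma 1.** *Under Assumption 1, there are $r,\theta\in(0,1)$ such that the following hold for $|\zeta|\le r$.*

*(i) With $Y$ replaced by $I$, system (4) has a unique square-summable solution $(F_m)_{m\ge0}$. It is analytic in $\zeta$, and $\|F_m\|\le c$.*

*(ii) Every solution of the homogeneous rows $0,\dots,N-1$ satisfies $\|H_m\|\le c\,\theta^{N-m}\|H_N\|$.*

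*(iii) We have $F_{m+1}=\Lambda F_m+\zeta^mD$, where $\Lambda(\zeta)$ is Schur stable and*
$$T_-+T_\circ\Lambda+T_+\Lambda^2=0,\qquad (T_\circ+T_+\Lambda+\zeta T_+)D=J. \tag{5}$$
*The entries of $F_0$ are algebraic functions.*

**Proof.** We have
$$\langle u,\mathcal T(0)u\rangle=\sum_{m\ge0}\Big(\|u_m-A_du_{m+1}\|_{Q^{-1}}^2+\|u_{m+1}\|^2_{G_d}\Big).$$
By Assumption 1, there is $L$ such that $A_d-LG_d^{1/2}$ is Schur stable. For $u\in\ell^2$, iterate the identity
$$u_m=(A_d-LG_d^{1/2})u_{m+1}+(u_m-A_du_{m+1})+LG_d^{1/2}u_{m+1}.$$
Young's convolution inequality then gives $\mathcal T(0)\succeq2\kappa I$ for some $\kappa>0$.

Next we use the conjugation argument of Combes and Thomas [15]. Conjugation by $\mathrm{diag}\{\theta^mI\}$ multiplies the off-diagonal blocks by $\theta^{\pm1}$. For $\theta$ near $1$ and $r$ small, both $\mathcal T(\zeta)$ and its conjugate are within $\kappa$ of $\mathcal T(0)$. They and all their principal sections therefore have inverses of norm at most $1/\kappa$. This proves (i).

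For (ii), the vector $(\theta^{m-N}H_m)_{m<N}$ solves a section of the conjugated system. Its right-hand side is $-\theta^{-1}T_+H_N$ in the last row and zero elsewhere.

For (iii), the section with indices $m\ge1$ is invertible and block Toeplitz. Each vector $h_0$ thus has a unique square-summable continuation through the homogeneous rows $m\ge1$. Write its next term as $h_1=\Lambda h_0$. Shift invariance gives $h_m=\Lambda^mh_0$, so $\Lambda$ is Schur stable and satisfies the first equation in (5).

Let $(0,D,\dots)$ be the square-summable continuation of zero through the inhomogeneous rows $m\ge1$. A shift by $m$ multiplies the right-hand side by $\zeta^m$, so every square-summable solution of these rows obeys the stated recursion. Row 1 for $(0,D,\dots)$ is then the second equation in (5).

Conversely, any $(\Lambda,D,F_0)$ satisfying (5) and row 0, with $\Lambda$ Schur stable, generates a square-summable solution. By the Tarski–Seidenberg theorem, the graph of $F_0$ over $(-r,r)$ is semialgebraic. Its entries are analytic, hence algebraic. $\square$

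**Remark 1.** We call $(F_m)$ the *stationary distributed FIE*. In the distributed FIE of [1, Section 3.2], the response of $\hat x_{s+\tau-m|s+\tau}$ to $y_s$ tends to $F_m[\tau]$ as $s\to\infty$. Indeed, its equations agree with (3) except in the two oldest rows. Its Hessians are uniformly positive definite by the argument above, with the prior controlling the oldest variable. The truncated sequence $(F_m[\tau])_m$ leaves a vanishing residual, and the claim follows by induction on $\tau$.

We denote its error series and its window error by
$$E_m=F_mY-\zeta^mX,\qquad \Gamma_\infty=\sup_{m\ge0}\|E_m\|_2\in[0,\infty].$$

## 4 Limits of arrival cost design for linear systems

### 4.1 Reduction to linear designs

We need three lemmas. The first extracts a linear solution of (4) from an arbitrary design.

**Lemma 2.** *Under Assumption 1, for every design with $\varepsilon_N<\infty$ there are formal series $U_0,\dots,U_N$ that satisfy rows $0,\dots,N-1$ of (4) and $\|U_m-\zeta^mX\|_2\le\varepsilon_m$.*

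**Proof.** For $s>N$, let $U_m^s[\tau]=\mathbb E[u_{s+\tau}(m)\xi_s^{\mathrm T}]$. This vanishes at $\tau=-1$ by causality. Multiply the stationarity conditions at time $s+\tau$ by $\xi_s^{\mathrm T}$ and take expectations. The series $U^s_m$ satisfy the required rows, and so do their averages $\bar U_m^S$ over $S<s\le2S$.

Let $e_k=u_k(m)-x_{k-m}$. Bessel's inequality gives $\sum_s\|\mathbb E[e_k\xi_s^{\mathrm T}]\|_F^2\le\mathbb E\|e_k\|^2$. By convexity,
$$\|\bar U^S_m-\zeta^mX\|_{2,t}^2\le\frac1S\sum_{k=S+1}^{2S+t}\mathbb E\|e_k\|^2 .$$
For fixed $t$, the upper limit of the right-hand side is at most $\varepsilon_m^2$.

In particular, each coefficient of $\bar U_N^S$ is bounded in $S$. The leading section of $\mathcal T(0)$ is invertible, so each coefficient of the other series is a fixed affine function of finitely many of these. A diagonal subsequence therefore converges coefficientwise, and its limit has the stated properties. $\square$

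**Lemma 3.** *Let real matrix series $K_0,\dots,K_N$ satisfy rows $0,\dots,N-1$ of (4) with $Y$ replaced by $I$. For any $P_i\succ0$, there is a design with $\mathcal V_k^i(x)=\|x-\bar x_k^i\|^2_{P_i^{-1}}$, where $\bar x^i_k$ is linear in $y_0,\dots,y_k$, such that $\varepsilon_m=\|K_mY-\zeta^mX\|_2$.*

**Proof.** For $k\ge N$, set $u_k(m)=\sum_{\tau=0}^kK_m[\tau]y_{k-\tau}$. These values satisfy all stationarity conditions except the one for the oldest variable. That condition contains $P_i^{-1}(\hat x^i_{k-N}-\bar x_k^i)$, and we solve it for $\bar x_k^i$. Problem (2) is strictly convex, so these values are its minimizer.

If $x_0$ is regarded as a disturbance $w_{-1}$, the error is the convolution of the noise with $K_mY-\zeta^mX$. When this series is in $\mathcal H^2$, the contribution of time $0$ tends to zero. Otherwise both sides of the claimed identity are infinite. $\square$

**Lemma 4** ([16, Section VII.7]). *If an algebraic function $f$ is analytic at $0$ with finite radius of convergence $\varrho$, then*
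$$f[\tau]=\varrho^{-\tau}\tau^\alpha\Big(\sum_{j=1}^qc_j\eta_j^\tau+o(1)\Big),$$
*where $q\ge1$, $\alpha$ is rational, the complex numbers $c_j$ are nonzero, and the $\eta_j$ are distinct and of modulus one.*

Since the Vandermonde matrix of the $\eta_j$ is invertible, the sum is bounded away from zero at one of any $q$ consecutive indices. Hence $\|f\|_{2,t}^{1/t}\to1/\varrho$ when $\varrho<1$.

### 4.2 Error analysis

**Theorem 1.** *Under Assumption 1, there are $r,\theta\in(0,1)$ such that every design satisfies*
$$\|E_m\|_{2,t}\le\varepsilon_m+c\,(1+\varepsilon_N)\,r^{-t}\theta^{N-m},\qquad 0\le m\le N,\quad t\ge0. \tag{6}$$
*Moreover:*

*(a) $\Gamma_N\le\Gamma_\infty$ for all $N$, and $\Gamma_N\to\Gamma_\infty$.*

*(b) Every sequence of designs with $\varepsilon_N\le e^{o(N)}$ has $\liminf_{N\to\infty}\varepsilon_0\ge\|E_0\|_2$.*

*(c) If $F_0$ has radius of convergence $\varrho<1$, there is $\gamma>0$ such that, for all large $N$, every design has $\max\{\varepsilon_0,\varepsilon_N\}\ge e^{\gamma N}$.*

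*(d) If $A_d$ is invertible and $(A,C)$ is detectable, then for every $N$ there is a design whose current estimate is that of the centralized steady-state Kalman filter, with $\max_m\varepsilon_m\le e^{cN}$.*

**Proof.** Take $r,\theta$ from Lemma 1, and decrease $r$ so that $r\|A\|<1$. We may assume $\varepsilon_N<\infty$. With $U_m$ from Lemma 2, the series
$$H_m=U_m-F_mY=(U_m-\zeta^mX)-E_m$$
solve the homogeneous rows. On $|\zeta|\le r$, the series $H_N$ converges and has norm at most $c(1+\varepsilon_N)$. The other $H_m$ are determined by $H_N$ through an invertible section of $\mathcal T(\zeta)$, so they converge there too. Lemma 1(ii) and Parseval's identity on $|\zeta|=r$ give
$$\|H_m\|_{2,t}\le c(1+\varepsilon_N)r^{-t}\theta^{N-m}.$$
The triangle inequality proves (6).

(a) Lemma 3 with $K_m=F_m$ gives $\Gamma_N\le\Gamma_\infty$. If $\liminf\Gamma_N$ is finite, apply (6) to nearly optimal designs along a subsequence attaining it. This gives $\|E_m\|_{2,t}\le\liminf\Gamma_N$ for all $m$ and $t$.

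(b) In (6) with $m=0$, let $N\to\infty$ and then $t\to\infty$.

(c) The measurement-noise columns of $E_0$ are $F_0\Sigma_v^{1/2}$. By Lemmas 1(iii) and 4, $\liminf\|E_0\|_{2,t}^{1/t}\ge1/\varrho$. Put $\delta=\log\theta/\log r$ and $t=\lfloor\delta N\rfloor$. Then $r^{-t}\theta^N\le1$, so any $\gamma<\delta\log(1/\varrho)$ works.

(d) Since $T_+$ is invertible, any $K_0$ determines a solution $K_1,\dots,K_N$. Take $K_0$ to be the Kalman filter, so that $K_0Y-X\in\mathcal H^2$, and apply Lemma 3. Because $X=W+\zeta AX$, the error series $K_mY-\zeta^mX$ satisfy (4) with right-hand side $-Q^{-1}W$ in row 0 and
$$\zeta^{m-1}\big(J(CW+V)+A_d^{\mathrm T}Q^{-1}W-\zeta Q^{-1}W\big)$$
in row $m$. Hence $\varepsilon_1\le c$ and $\varepsilon_{m+1}\le c(1+\varepsilon_m+\varepsilon_{m-1})$. $\square$

Part (c) covers the ideal arrival cost that pins $\hat x_{k-N|k}$ to the true state. That design has $\varepsilon_N=0$, so its current estimate has error at least $e^{\gamma N}$.

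**Remark 2.** Suppose that state constraints are imposed, and that the true state stays at distance at least $d>0$ from the complement of the constraint set. If all window errors remain below $d$ almost surely after some fixed time, the constraints are inactive and Lemma 2 still applies. Under the hypothesis of (c), this is impossible for large $N$.

## 5 A process on which all weights fail

### 5.1 Process description

Consider three subsystems with states $x^i=(p^i,d^i)$, each with a sensor delayed by one sample:
$$p^i_{k+1}=-0.3\,p^i_k+0.6\sum_{l\ne i}p^l_k+w_k^{i,1},\qquad d^i_{k+1}=p^i_k+w_k^{i,2},\qquad y^i_k=d^i_k+v^i_k. \tag{7}$$
The eigenvalues of $A$ are $0$ and $\pm0.9$, and each pair $(A_{ii},C_{ii})$ is observable.

### 5.2 Error analysis

**Theorem 2.** *For the plant (7), every fixed choice of $Q_i,R_i\succ0$, and every sequence of designs,*
$$\liminf_{N\to\infty}\ \max\{\varepsilon_0,\varepsilon_N\}^{1/N}\ge\sqrt{6/5}.$$

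**Proof.** Put $a=-0.3$, $B=0.6(\mathbf 1\mathbf 1^{\mathrm T}-I)$, $M=I-\zeta B$ and $g=\mathrm{diag}\{(Q_i)_{11}/R_i\}$.

*Reduced equations.* Since $CAx=p$, we have $G_r=0$. The $d$-components of (3) say that the $d$-components of $Q^{-1}\omega_k(m)$ vanish. In subsystem $i$, the $p$-component of $\omega_k(m)$ is therefore $(Q_i)_{11}$ times that of $Q^{-1}\omega_k(m)$. Consequently, the $p$-rows $f_m$ of $F_m$ satisfy
$$Mf_0=af_1,\qquad -aMf_{m-1}+(M+a^2I+g)f_m-af_{m+1}=\zeta^{m-1}g. \tag{8}$$
This is (4) with $(A_d,A_r,Q,G_d,G_r,J)=(aI,B,I,g,0,g)$, and the proof of Lemma 1 applies to it.

With the resulting $\Lambda$ and $D$, put $Z=M+a^2I+g-a\Lambda$. Equations (5) and row 0 give
$$Z\Lambda=aM,\qquad (Z-a\zeta I)D=g,\qquad (M-a\Lambda)f_0=aD.$$
Therefore
$$(Z-a\zeta I)(Z-a^2I)\Lambda f_0=a^2g, \tag{9}$$
and
$$\mathcal P(\lambda):=a\lambda^2I-(M+a^2I+g)\lambda+aM=(a\lambda I-Z)(\lambda I-\Lambda).$$

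*A singularity for all weights.* Let $\zeta$ be real, and let $\mathcal P(\lambda)x=0$ with $\|x\|=1$. The real quadratic $x^*\mathcal P(\cdot)x$ has leading coefficient $a$, and its value at $a$ is $-a\,x^*gx$. These have opposite signs, so $\lambda$ is real and different from $a$.

At $\zeta=0$, the matrix $\mathcal P$ is diagonal, and each entry has one root in $(a,0)$ and one below $1/a$. By continuity, $\det\mathcal P$ has three roots on each side of $a$ for every real $\zeta$. The two groups never meet, so symmetric polynomials in either group are real analytic in $\zeta$. This applies to
$$\Psi(\zeta)=\prod_{\lambda>a}\lambda\ \prod_{\lambda<a}(\lambda-a)(\lambda-\zeta),$$
where the products run over the roots.

For small real $\zeta$, the roots above $a$ are exactly those in the unit disc. They are thus the eigenvalues of $\Lambda$, and the other three are those of $Z/a$. Taking determinants in (9) gives
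$$\Psi\det f_0=\det g>0.$$
At $\zeta=5/6$, the matrix $M$ is singular, so $0$ is a root and $\Psi(5/6)=0$. If the radius of convergence of $f_0$ exceeded $5/6$, the last identity would continue to that point, which is impossible. Lemma 4 now gives $\liminf\|f_0\|_{2,t}^{1/t}\ge6/5$.

*Explicit constants.* For $|\zeta|\le1/5$, we have $\|\zeta B\|\le0.24$ and $\|aM\|\le0.372$. Rewrite (8) as
$$
\begin{aligned}
f_0&=\zeta Bf_0+af_1,\\
f_m&=(1.09I+g)^{-1}\big(aMf_{m-1}+\zeta Bf_m+af_{m+1}+\zeta^{m-1}g\big).
\end{aligned}
$$
This is a contraction in $\ell^2$, since $0.372+0.24+0.3<1$. The $f_m$ are therefore analytic and uniformly bounded on this disc.

Homogeneous solutions satisfy $0.76\|H_0\|\le0.3\|H_1\|$ and
$$0.85\|H_m\|\le0.372\|H_{m-1}\|+0.3\|H_{m+1}\|.$$
By induction, $\|H_m\|\le0.44\|H_{m+1}\|$. The proof of (6), restricted to the $p$-rows and the measurement-noise columns, now gives
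$$\|f_0\Sigma_v^{1/2}\|_{2,t}\le\varepsilon_0+c(1+\varepsilon_N)\,5^t\,0.44^N.$$
Since $0.44\sqrt5<1$, the choice $t=\lfloor N/2\rfloor$ completes the proof. $\square$

**Remark 3.** The recursive arrival cost of [1] fails on (7) even without noise, for every $N$ and all weights. Let the plant rest at zero, with zero initial guess. Let the initial window vanish except for $\hat p_{N|N}=\mathbf 1$. Then $\hat p_{k|k}=1.2^{k-N}\mathbf 1$, with all other estimates zero, solves (2), because every residual that depends on a decision variable vanishes. The recursion receives only zeros, so its prior remains exactly equal to the true state while the estimate diverges.

## 6 Application to a damped oscillator

### 6.1 Process description

Consider two scalar subsystems with
$$A=\begin{bmatrix}a&-b\\ b&a\end{bmatrix},\qquad C=Q=I,\qquad R=\frac{a^2+b^2}{g}\,I, \tag{10}$$
where $a,b,g>0$ and $a^2+b^2<1$. The plant is stable and fully measured. The noise covariances are arbitrary; in particular, they may equal $Q$ and $R$. Here $G_d=gI$, $G_r=0$, and $J$ is invertible.

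Identify $\mathbb R^2$ with $\mathbb C$, so that $A_r$ is multiplication by $\mathrm ib$. Put $z=\mathrm i\zeta$, $M=1-bz$ and $\sigma=a^2+g$. With $JY$ normalized to $1$, system (4) becomes
$$MK_0=aK_1,\qquad -aMK_{m-1}+(M+\sigma)K_m-aK_{m+1}=\zeta^{m-1}. \tag{11}$$
Let $\Gamma'_N$ be the infimum of $\max_{m\le N}\|K_m\|_2$ over complex series solving rows $0,\dots,N-1$. Then
$$c^{-1}\Gamma_N'\le\Gamma_N\le c(1+\Gamma_N'). \tag{12}$$
For the first inequality, apply the measurement-noise columns of $U_m$ in Lemma 2 to $\Sigma_v^{-1/2}J^{-1}(1,0)^{\mathrm T}$. For the second, represent the coefficients of $K_m$ by real $2\times2$ matrices and apply Lemma 3 to $K_mJ$, noting that $X$ and $Y$ are bounded on the unit disc.

### 6.2 Characteristic roots

Let $\lambda_\pm(z)$, with $|\lambda_-|\le|\lambda_+|$, be the roots of
$$\mathcal P(\lambda)=a\lambda^2-(M+\sigma)\lambda+aM=(a-\lambda)(M-a\lambda)-g\lambda .$$
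Its discriminant is $b^2(z-z_0)(z-\bar z_0)$, where
$$z_0=\frac{1-(a-\mathrm i\sqrt g)^2}{b},\qquad |z_0|=\frac{b_c}{b},\qquad b_c=\sqrt{(1+\sigma)^2-4a^2}.$$
Define the even continuous function $\psi(\phi)=\log\max\{1,|\lambda_+(e^{\mathrm i\phi})|\}$. The sharp asymptotics will use the condition
$$g\le(1-a)(a+b-1). \tag{13}$$

**Proposition 1.**

*(i) $|\lambda_-|\le\sqrt\sigma\le|\lambda_+|$. The two moduli are equal exactly when $|M|=\sigma$ and $b|z|\ge b_c$.*

*(ii) If $|\zeta|\le1$ and $\mathcal P(\zeta)=0$, then $|\zeta|<a$. Under (13), we have $\sigma<a$, and any such point has $|M|>a$.*

*(iii) Under (13), $\psi$ is nonconstant and nondecreasing on $[0,\pi]$.*

**Proof.** (i) Put $\nu_\pm=\lambda_\pm/\sqrt\sigma$ and $\alpha=a/\sqrt\sigma<1$. Vieta's formulas give $\nu_+(\alpha-\nu_-)=1-\alpha\nu_-$. Hence $\nu_-\ne\alpha$ and
$$(|\nu_+|^2-1)|\alpha-\nu_-|^2=(1-\alpha^2)(1-|\nu_-|^2).$$
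This proves the inequalities, and shows that equal moduli force $|M|=\sigma$.

If $M=\sigma e^{2\mathrm i\varphi}$, the substitution $\lambda=\sqrt\sigma e^{\mathrm i\varphi}\nu$ gives $\nu+1/\nu=2\sqrt\sigma\cos\varphi/a$. The moduli are then equal exactly when $\sigma\cos^2\varphi\le a^2$. This is equivalent to $b|z|\ge b_c$, because $|1-M|^2=(1+\sigma)^2-4\sigma\cos^2\varphi$.

(ii) The number $s=M-a\zeta=1-(a+\mathrm ib)\zeta$ has positive real part, and $\mathcal P(\zeta)=0$ reads
$$\zeta=\frac{as}{s+g}=a-\frac{ag}{s+g}.$$
Thus $|\zeta|<a$, so $\operatorname{Re}s>1-a$ and $|\operatorname{Im}\zeta|<ag/(2(1-a))$. Condition (13) gives $g<(1-a)\min\{a,b\}$. It follows that $\sigma<a$ and
$$\operatorname{Re}M=1+b\operatorname{Im}\zeta>1-ab^2/2>a.$$

(iii) A number $\lambda$ is a root exactly when
$$M=\mathfrak m(\lambda):=\lambda\Big(a-\frac g{\lambda-a}\Big).$$
The function $\mathfrak m$ increases from $-\infty$ to $\infty$ on $(a,\infty)$, and (13) gives $1-b\le\mathfrak m(1)<1$. For $z=\pm1$, one root lies in $(0,a)$ and the other in $(a,\infty)$. Hence $\psi(0)=0$ and $\psi(\pi)=\log\ell_*$, where $\ell_*>1$ solves $\mathfrak m(\ell_*)=1+b$. If $|\lambda|>\ell_*$, then $|\mathfrak m(\lambda)|\ge\mathfrak m(|\lambda|)>1+b$. Thus $\psi\le\log\ell_*$.

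Fix $\ell\in(1,\ell_*)$. The number $\lambda=\ell e^{\mathrm i\varphi}$ is a root for some $|z|=1$ exactly when $|1-\mathfrak m(\lambda)|=b$, that is, when
$$|a\lambda^2-(1+\sigma)\lambda+a|^2-b^2|\lambda-a|^2=0.$$
The left-hand side is quadratic in $\cos\varphi$. It is negative at $\varphi=0$, since $|1-\mathfrak m(\ell)|<b$. It is positive at $\varphi=\pi$, since $\mathfrak m(-\ell)<0$. There is therefore exactly one conjugate pair of such $\lambda$, and hence of such $z$.

So $\psi$ takes each value in $(0,\log\ell_*)$ only once on $[0,\pi]$. Together with continuity and the endpoint values, this implies monotonicity. $\square$

### 6.3 Optimal error

**Theorem 3.** *For the oscillator (10), the following hold.*

*(a) If $b\le b_c$, then $\Gamma_N$ is bounded.*

*(b) If $b>b_c$, then $\Gamma_N=e^{\Theta(N)}$.*

*(c) If $b>b_c$ and (13) holds, then $\Gamma_N=\Theta(N^{-3/2}e^{\chi N})$, where*
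$$\chi=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-|z_0|^2}{|e^{\mathrm i\phi}-z_0|^2}\,\psi(\phi)\,d\phi>0 .$$

**Proof.** For $|z|\le1$, neither root equals $0$ or $a$. Let $\mu_\pm$ be either labelling of the roots, with $\mu_+\neq\zeta$. Then
$$f_0=\frac1{\mu_-(\mu_+-a)(\mu_+-\zeta)},\qquad f_{m+1}=\mu_-f_m+\frac{\zeta^m}{a(\mu_+-\zeta)} \tag{14}$$
solves all rows of (11). Using $\mu_+\mu_-=M$ and $(\mu_+-a)(\mu_--a)=-g$, the difference between the values of $f_0$ for the two labellings is
$$\frac{a(\mu_+-\mu_-)(M-a\zeta)}{g\,M\,\mathcal P(\zeta)}. \tag{15}$$

(a) By Proposition 1(i), the roots $\lambda_\pm$ are analytic on the open unit disc; take $\mu_\pm=\lambda_\pm$. Since $|\lambda_+|\ge\sqrt\sigma>a$, Proposition 1(ii) and compactness show that the denominators in (14) are bounded away from zero.

We claim that $\sup_{|z|\le1}|\lambda_-|<1$. For $\sigma<1$, this follows from Proposition 1(i). For $\sigma\ge1$, we have $g>b^2$, and a root of modulus one would give
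$$b|z|=\frac{|\lambda-a|^2+g}{|\lambda-a|}\ge2\sqrt g>b.$$
The claim then follows by continuity from $z=0$, where $\lambda_+\lambda_-=1$. Hence the $f_m$ are analytic and bounded uniformly in $m$, and (12) applies.

(b) Near $z=0$, formula (14) with $\mu_\pm=\lambda_\pm$ is the square-summable solution, so $f_0$ represents $F_0J^{-1}$. By (15), $f_0$ is a rational function plus a nonzero rational multiple of the square root of the discriminant. The discriminant has a simple zero at $z_0$, so the radius of convergence is at most $|z_0|<1$. Theorem 1(c) and (d) give the two bounds.

(c) *Choice of branches.* Let $\phi_0=\arg z_0\in(0,\pi/2)$ and
$$\mathcal S=\{|z_0|e^{\mathrm i\phi}:|\phi|\le\phi_0\}.$$
Since $|M(z_0)|=\sigma$ and $|1-bz|$ increases with $|\arg z|$, we have $|M|\le\sigma$ on $\mathcal S$. The arc $\mathcal S$ joins the two branch points, so the roots have analytic branches $\mu_\pm$ on $\mathbb C\setminus\mathcal S$ with $\mu_\pm(0)=\lambda_\pm(0)$.

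By Proposition 1(i), $\mu_\pm=\lambda_\pm$ on the connected set $\{|M|>\sigma\}$, which contains $0$. By Proposition 1(ii), $\mathcal P(\zeta)\ne0$ on $\mathcal S$, and $\mu_+\ne\zeta$ on the rest of the closed unit disc. Thus $f_0$ is bounded and analytic on a neighbourhood of that disc with $\mathcal S$ removed.

On the unit circle, $\{|M|\le\sigma\}$ is an arc around $z=1$. At its endpoints $|\lambda_+|=\sqrt\sigma<1$, so $\psi$ vanishes on the whole arc by Proposition 1(iii). Consequently, on the entire circle,
$$|\mu_-|\le1,\qquad \max\{1,|\mu_+|\}=e^{\psi},\qquad |f_m|\le c(m+1). \tag{16}$$

*Reduction to weighted approximation.* Every $K_0\in\mathcal H^2$ determines a solution of (11) in $\mathcal H^2$. On the circle, $H_m=K_m-f_m$ solves the homogeneous equations, so
$$H_{m+1}-\mu_-H_m=\mu_+^m\,\frac{\mu_-(\mu_+-a)}a\,H_0 .$$
The fraction is continuous and nonzero on the circle. By (16),
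$$e^{N\psi}|H_0|\le c\big(|H_0|+|H_{N-1}|+|H_N|\big).$$
Conversely, the roots are distinct on the circle, so $H_m$ is a combination of $\mu_\pm^m$ with coefficients bounded by $c|H_0|$. Hence $|H_m|\le ce^{N\psi}|H_0|$ for $m\le N$. It follows that
$$c^{-1}\Delta_N-cN\le\Gamma_N'\le c\Delta_N+cN,\qquad \Delta_N=\inf_{K_0\in\mathcal H^2}\|e^{N\psi}(K_0-f_0)\|_{L^2}. \tag{17}$$

Let $h$ be the Poisson extension of $\psi$, so that $h(z_0)=\chi>0$. Let $\Xi$ be analytic in the disc with $|\Xi|=e^h$. Both $\Xi$ and $1/\Xi$ are bounded, so $\Xi^N\mathcal H^2=\mathcal H^2$. Orthogonal projection gives
$$\Delta_N^2=\sum_{j\ge0}|I_j|^2,\qquad I_j=\frac1{2\pi\mathrm i}\oint_{|z|=1}\Xi^Nf_0\,z^j\,dz.$$
By bounded convergence and Cauchy's theorem, the contour can be shrunk onto $\mathcal S$. The jump of $f_0$ across $\mathcal S$ is (15), up to sign. Therefore
$$I_j=\int_{-\phi_0}^{\phi_0}\Xi(z)^Nz^j\sqrt{\phi_0^2-\phi^2}\,\beta(\phi)\,d\phi,\qquad z=|z_0|e^{\mathrm i\phi}, \tag{18}$$
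where $\beta$ is continuous and nowhere zero on $[-\phi_0,\phi_0]$.

*Evaluation of the integrals.* Let $\Pi$ be the Poisson kernel at radius $|z_0|$. For $0<\phi<\pi$, integration by parts gives
$$\partial_\phi h(|z_0|e^{\mathrm i\phi})=\frac1{2\pi}\int_0^\pi\big[\Pi(\phi-\alpha)-\Pi(\phi+\alpha)\big]\,d\psi(\alpha).$$
The bracket is positive for $0<\alpha<\pi$, so the derivative is positive by Proposition 1(iii). Since $h$ is even in $\phi$, we obtain on $\mathcal S$
$$h\le\chi-c(\phi_0-|\phi|). \tag{19}$$
Equations (18) and (19) give $|I_j|\le c|z_0|^jN^{-3/2}e^{\chi N}$. Hence $\Delta_N\le cN^{-3/2}e^{\chi N}$.

For the lower bound, consider $I_1-\bar z_0I_0$, whose integrand has the extra factor $z-\bar z_0$. The half $\phi\le0$ contributes $O(N^{-5/2}e^{\chi N})$. On the other half, substitute $\phi=\phi_0-s/N$. Dominated convergence, justified by (19), gives
$$\frac{N^{3/2}(I_1-\bar z_0I_0)}{\Xi(z_0)^N}\ \longrightarrow\ (z_0-\bar z_0)\sqrt{2\phi_0}\,\beta(\phi_0)\int_0^\infty\sqrt s\,e^{-\kappa s}\,ds .$$
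Here $\kappa$ is the value of $\partial_\phi\log\Xi$ at $z_0$, and $\operatorname{Re}\kappa>0$. The integral equals $\tfrac12\sqrt\pi\,\kappa^{-3/2}\ne0$. Thus $\Delta_N=\Theta(N^{-3/2}e^{\chi N})$, and (12) and (17) complete the proof. $\square$

**Remark 4.** The coupling in Theorem 3(c) can be arbitrarily small if the damping is light. Take $a=1-b^2$ and $g=b^4$ with $0<b\le1/3$. Then $a^2+b^2<1$, condition (13) holds, and $|z_0|\le2\sqrt2\,b<1$.

As $b\to0$, the roots on $|z|=1$ are $1+O(b^2)$ and $1-bz+O(b^2)$. Hence $\psi(\phi)=b\max\{0,-\cos\phi\}+O(b^2)$, and
$$\chi=b/\pi+O(b^2).$$
One oscillation lasts about $2\pi/b$ samples. For long windows, each further period covered by the window therefore multiplies the best achievable error, on geometric average, by about $e^2\approx7.4$.

## 7 Concluding remarks

For locally detectable, unconstrained linear systems with fixed stage weights, stationary distributed FIE is the long-window limit of what arrival cost design can achieve over the window in the scheme of [1]. When its current estimate is exponentially unstable, every causal arrival cost leaves an exponentially large error at one end of the window. This occurs on a stable plant for all weights, and on a fully measured oscillator exactly when $b>b_c$. On such plants, keeping the window error bounded as $N$ grows requires a change in the stage costs or in the way trajectories are exchanged.

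The exact exponent for the oscillator when (13) fails, and for general plants, remains open.
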